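# Greedy 2-Coordinate Updates Keep Their Fast Rate under Arbitrary Bound Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy 2-coordinate descent with one linear equality constraint and arbitrary bounds on the variables. Without bounds, O(κ log(1/ε)) updates are known to suffice, where κ is the Polyak-Łojasiewicz condition number in the 1-norm. We give a greedy rule that keeps this rate under bounds, after a delay that does not depend on ε. The resulting dimension-free guarantee is optimal up to a constant among all 2-coordinate methods. For convex objectives, the rule needs only O(κ log(1/ε) + n log n) updates, whatever the bounds and the starting point. In contrast, steepest descent in the 1-norm can make Ω(nκ log(1/ε)) coordinate changes.

## 1. Introduction

A 2-coordinate descent method improves an objective by repeatedly moving mass from one variable to another. We consider such methods for the problem

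$$\min_{x\in\mathbb R^n} f(x),\quad\text{subject to }\sum_{i=1}^n x_i=c,\quad l_i\le x_i\le u_i, \tag{1}$$

where $-\infty\le l_i<u_i\le\infty$. The main example is the support vector machine (SVM) dual, which LIBSVM [4] solves by greedy 2-coordinate updates. There, each changed coordinate requires one kernel column, so the number of coordinate changes governs the cost.

Greedy coordinate selection was analyzed through the 1-norm in [11], and this analysis was extended to bounds, without an equality constraint, in [6]. For (1) without bounds, [1] proves a dimension-free linear rate under the proximal Polyak-Łojasiewicz (PL) inequality [5] in the 1-norm. Ramesh et al. [13] sharpen that rate to $(1-1/\kappa)^k$.

Bounds are harder, because they can cut an update arbitrarily short. Convergence rates in this setting appear in [3, 8, 9, 16]. The closest work is [13], which examines three greedy rules:

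- The GS-s rule guarantees no progress on a truncated update.
- The GS-q rule needs $O(n\kappa_2\log(1/\varepsilon))$ updates, where $\kappa_2$ is the 2-norm condition number. The best known selection cost is $O(n^2)$.
- The GS-1 rule, which is steepest descent in the 1-norm (see also [15]), needs $O(\kappa\log(1/\varepsilon))$ steps. However, a step may change all $n$ coordinates.

On the simplex, variants of the pairwise Frank-Wolfe method control truncated steps [14, 17]. The underlying count, used in [7], is that a variable must enter the interior before it can be dropped. This count fails for two-sided bounds, where a variable can jump directly between its bounds again and again.

In this work, we extend the theorem of [1] to arbitrary bounds, using only feasible, monotone 2-coordinate updates. Our rule charges each variable for the fraction of its interval that it travels. Without bounds, it is the method of [1] and has the rate of [13]. For convex $f$, bounds cost a constant factor and an additive $O(n\log n)$. We also show that the dimension-free rate of [1] cannot be improved by more than a constant.

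We borrow the reuse of one gradient over several short updates from [14]. Our proof that each variable matters at only logarithmically many scales follows the spirit of Orlin's analysis of scaling algorithms for network flows [12].

## 2. Notations and Definitions

Let $n\ge2$, let $X$ be the feasible set of (1), and let $f^*>-\infty$ be the optimal value. The *width* of coordinate $i$ is $w_i=u_i-l_i$, and $w_{\min}=\min_iw_i$. With the convention $1/\infty=0$, we define

$$\|d\|_w=\sum_i |d_i|/w_i,\qquad \operatorname{osc}(v)=\max_iv_i-\min_iv_i .$$

Note that $\|x-y\|_w\le n$ for $x,y\in X$. Also, $|\langle v,d\rangle|\le\frac12\operatorname{osc}(v)\|d\|_1$ whenever $d$ sums to zero.

We assume that $f$ is differentiable and $L$-smooth in the 1-norm along $X$:

$$\operatorname{osc}(\nabla f(x)-\nabla f(y))\le 2L\|x-y\|_1\qquad(x,y\in X). \tag{2}$$

This implies $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|_1^2$. If $\nabla f$ is $L_2$-Lipschitz in the 2-norm, then (2) holds with $L=L_2/2$.

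As in [1, 13], we also assume the proximal-PL inequality in the 1-norm. For all $x\in X$,

$$P(x):=\max_{e:\,x+e\in X}\Big[-\langle\nabla f(x),e\rangle-\frac L2\|e\|_1^2\Big]\ \ge\ \frac{f(x)-f^*}{\kappa},\qquad \kappa=\frac L\mu\ge1. \tag{3}$$

A maximizer $e$ is called a *GS-1 step*. Convexity is assumed only where stated.

Given $x^0\in X$, we set $\Delta_0=f(x^0)-f^*$ and $R_0=\sqrt{2\Delta_0/\mu}$. We write $n_0$ for the number of coordinates that have a finite bound and do not start at a bound. A point $x$ has *accuracy* $\varepsilon$ if $f(x)-f^*\le\varepsilon\Delta_0$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Algorithm and Theoretical Results

Let $x\in X$ and $g=\nabla f(x)$. For a step length $\rho>0$, coordinate $i$ receives the threshold

$$\theta_i(\rho)=L\rho+\frac{L\rho^2}{w_i}.$$

We call $\rho$ *admissible* at $x$ if, for some $\lambda\in\mathbb R$,

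$$\sum_{i:\ g_i-\theta_i(\rho)\ge\lambda}(x_i-l_i)\ge\frac\rho2\qquad\text{and}\qquad\sum_{j:\ g_j+\theta_j(\rho)\le\lambda}(u_j-x_j)\ge\frac\rho2 .$$

Our method, **w-2-GCD**, works in rounds. Each round travels the largest admissible length by greedy updates.

**Algorithm 1** Width-aware greedy 2-coordinate descent (w-2-GCD), round $t=0,1,\dots$

1. Set $g=\nabla f(x^t)$. If no length is admissible, stop.
2. Let $\rho_t$ be the largest admissible length. Set $\theta_i=\theta_i(\rho_t)$, $y=x^t$ and $s=\rho_t/2$.
3. While $s>0$, make the following *update*, breaking ties by index:
   - Choose a donor $i\in\arg\max\{g_i-\theta_i: y_i>l_i\}$ and a receiver $j\in\arg\min\{g_j+\theta_j:y_j<u_j\}$.
   - Let $\delta=\min\{s,\ y_i-l_i,\ u_j-y_j\}$. Subtract $\delta$ from $y_i$ and from $s$, and add it to $y_j$.
4. Set $x^{t+1}=y$.

Without bounds, a round is a single update that moves mass $\operatorname{osc}(g)/(4L)$ from $\arg\max_i g_i$ to $\arg\min_j g_j$. For $L=L_2/2$, this is the algorithm q-2-GCD of [1].

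**Proposition 1** *If $x^t$ is not optimal, then $\rho_t$ exists and can be computed from $g$ in $O(n\log^4n)$ operations. The step $d=x^{t+1}-x^t$ has $\|d\|_1=\rho_t$ and takes at most $|\operatorname{supp}d|-1$ updates. All but at most two of the changed coordinates end at a bound. Moreover, there is a $\lambda$ such that, for every $i$,*

$$d_i<0\Rightarrow g_i-\lambda\ge\theta_i,\qquad d_i>0\Rightarrow g_i-\lambda\le-\theta_i, \tag{4}$$

$$x^{t+1}_i>l_i\Rightarrow g_i-\lambda\le\theta_i,\qquad x_i^{t+1}<u_i\Rightarrow g_i-\lambda\ge-\theta_i. \tag{5}$$

**Proof** If no such $\lambda$ existed, a longer step would be admissible. The details are in Appendix A.1. ■

### 3.1. Convergence Analysis

We write

$$\Delta_t=f(x^t)-f^*,\qquad D_t=\Delta_t-\Delta_{t+1},\qquad \pi_t=L\rho_t^2 .$$

If the algorithm stops, we keep $x^t$ constant and set $\rho_t=0$ from then on. The symbols $g,d,\lambda,\theta_i$ refer to the round under discussion.

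A *crossing* occurs when a coordinate moves from one of its bounds to the other within a round. Round $t$ has at most $\|d\|_w$ crossings. We let $C_T$ be the number of crossings in the first $T$ rounds.

**Proposition 2** *No update increases $f$. In every round, and for every $y\in X$,*

$$D_t\ge\pi_t\big(\tfrac12+\|d\|_w\big), \tag{6}$$

$$\langle\nabla f(x^{t+1}),x^{t+1}-y\rangle\le2L\rho_t\|x^{t+1}-y\|_1+n\pi_t. \tag{7}$$

*The first $T\ge1$ rounds contain at most $3T-2+n_0+C_T$ updates.*

**Proof** See Appendix A.2. ■

It remains to count rounds and crossings. We do this in two ways, one free of the dimension and one free of the widths.

#### 3.1.1. COMPARISON WITH STEEPEST DESCENT IN 1-NORM

**Lemma 3** *(i) Every $x\in X$ is within 1-norm distance $\sqrt{8(f(x)-f^*)/\mu}$ of a minimizer.*

*(ii) The whole run contains at most $4R_0/w_{\min}$ crossings. If $\Delta_T>0$, then*

$$T\le\kappa\ln(\Delta_0/\Delta_T)+4R_0/w_{\min}.$$

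*If $w_{\min}=\infty$, then $\Delta_{t+1}\le(1-1/\kappa)\Delta_t$ for all $t$.*

**Proof** Part (i) is the familiar passage from the PL inequality to quadratic growth [5]. Part (ii) compares each round with a GS-1 step. Both are proved in Appendix A.3. ■

#### 3.1.2. NARROW, WIDE AND CRITICAL COORDINATES

Lemma 3 is weak when some width is tiny. To remove the widths, we replace $n$ in (7) by the number of coordinates that matter at the current scale. Let $H_t=\sum_{s\ge t}\rho_s$ be the remaining path length, and let $\Gamma=10n\kappa$.

**Lemma 4** *The points $x^t$ converge to a minimizer $x^*$, and*

$$\rho_t\le\|x^t-x^*\|_1\le H_t\le\Gamma\rho_t. \tag{8}$$

*Let $\lambda^*$ be a multiplier for the equality constraint at $x^*$, and set $r_i=\nabla_if(x^*)-\lambda^*$. In every round with $\Delta_{t+1}>0$,*

$$|g_i-\lambda-r_i|\le4\Gamma^2\pi_t/H_{t+1}\qquad\text{for all }i. \tag{9}$$

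**Proof** On each side of $x^*$, some coordinate of $x^{t+1}$ is far from its limit. These two coordinates have large widths, hence small thresholds, and so they pin down $\lambda$. The full argument is in Appendix A.4. ■

Set $M=4n\Gamma^2$. In a round with $\Delta_{t+1}>0$, we call coordinate $i$

- *wide* if $w_i>\rho_t$;
- *narrow* if $Mw_i\le H_{t+1}$;
- *critical* if it is neither wide nor narrow, or if it is narrow and $\pi_t/n\le|r_i|w_i\le2\pi_t$.

Let $N_t$ be the number of critical coordinates.

**Lemma 5** *Wide coordinates do not cross, and each coordinate crosses at most once while narrow. In every round with $\Delta_{t+1}>0$,*

$$\Delta_{t+1}\le(76\kappa+\chi N_t)\,\pi_t, \tag{10}$$

*where $\chi=\kappa$ in general and $\chi=2$ if $f$ is convex.*

**Proof** By (9), a narrow coordinate can move only in the direction of $-r_i$. If it is not critical, it is either already at the correct bound or contributes almost nothing to (7). See Appendix A.5. ■

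#### 3.1.3. CONVERGENCE RATE OF W-2-GCD

**Theorem 6** *Assume (2) and (3). Let $z^k$ be the point that w-2-GCD reaches after $k$ two-coordinate updates, and let $0<\varepsilon\le1/2$.*

*(a) For every $k$,*

$$f(z^k)-f^*\le\exp\Big(-\frac{\mu}{3L}\Big(k-n_0-\frac{16R_0}{w_{\min}}\Big)\Big)\,(f(x^0)-f^*).$$

*Without bounds, the factor can be replaced by $(1-\mu/L)^k$.*

*(b) If $f$ is convex, then for any bounds and any $x^0\in X$, the number of updates needed for accuracy $\varepsilon$ is*

$$O\big(\kappa\log(1/\varepsilon)+n\log n\big).$$

*(c) Without convexity, this number is $O\big(\kappa\log(1/\varepsilon)+n\kappa\log(n\kappa)\big)$.*

**Proof** For (a), we may assume that the algorithm has not stopped. Let update $k+1$ belong to round $T$. Proposition 2, applied to the first $T+1$ rounds, and Lemma 3 give

$$k\le3T+n_0+C_{T+1}\le3\kappa\ln(\Delta_0/\Delta_T)+n_0+16R_0/w_{\min}.$$

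The bound follows because $f(z^k)-f^*\le\Delta_T$. Without bounds, $z^k=x^k$ and the last claim of Lemma 3 applies.

For (b) and (c), let $0,\dots,T-1$ be the rounds with $\Delta_{t+1}>\varepsilon\Delta_0$. Round $T$ reaches accuracy $\varepsilon$ in fewer than $n$ further updates. By Proposition 2, the total is at most $3T+C_T+2n$.

*Grouping by scale.* Group the rounds $t<T$ by the value of $\lfloor\log_2\pi_t\rfloor$. Call the earliest round of each group its *leader*, and put $q_t=\Delta_{t+1}/\pi_t$.

A round $s$ in the group led by $t$ has $\pi_s>\pi_t/2$. By (6), it contributes at most $2D_s/\pi_s\le4D_s/\pi_t$ to $T+C_T$. Hence the rounds of this group after the leader contribute at most $4q_t$ together. By Lemma 5, a crossing in the leader itself involves a critical or a narrow coordinate, and there are at most $n$ narrow crossings in the whole run. Therefore

$$T+C_T\le n+\sum_{\text{leaders }t}(1+N_t+4q_t). \tag{11}$$

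*Summing $N_t$.* Fix a coordinate $i$. If it is neither wide nor narrow in round $t$, then $w_i\le\rho_t$ and $H_{t+1}<Mw_i$. Since $H$ is nonincreasing, every such round except the first has $\rho_t\le H_t<Mw_i$. Thus, apart from one round, $i$ is critical only when

$$\pi_t\in[Lw_i^2,\ M^2Lw_i^2]\ \cup\ [\,|r_i|w_i/2,\ n|r_i|w_i\,].$$

Distinct leaders lie in distinct dyadic intervals, so $i$ is critical for $O(\log(n\kappa))$ leaders. It follows that

$$\sum_{\text{leaders }t}N_t=O(n\log(n\kappa)). \tag{12}$$

*Summing $1+q_t$.* If $q_t>152\kappa$, then (10) gives $q_t\le2\chi N_t$. By (12), these leaders contribute $O(\chi n\log(n\kappa))$.

Every other leader has $\pi_t>\varepsilon\Delta_0/(152\kappa)$. Since (6) gives $\pi_t\le2\Delta_0$, it also has

$$1+q_t\le\min\{153\kappa,\ 3\Delta_0/\pi_t\}.$$

Those with $\pi_t\ge\Delta_0/\kappa$ contribute a geometric sum of size $O(\kappa)$. There are $O(\log(1/\varepsilon))$ remaining leaders, and each contributes $O(\kappa)$.

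Substituting into (11), the number of updates is $O(\kappa\log(1/\varepsilon)+\chi n\log(n\kappa))$. Taking $\chi=\kappa$ proves (c). Taking $\chi=2$ and using $n\ln(n\kappa)=2n\ln n+n\ln(\kappa/n)\le2n\ln n+\kappa$ proves (b). ■

The theorem needs neither a unique solution nor strict complementarity. For a dense convex quadratic, such as a kernel SVM dual, maintaining the gradient costs $O(n)$ per update. Part (b) then gives total time $O(n^2+n\kappa\log(1/\varepsilon))$, up to powers of $\log n$. The first term is the cost of reading the Hessian.

Up to a constant, w-2-GCD also meets the GS-q bound of [13]. Suppose that (3) holds with $\frac{L_2}{2}\|e\|_2^2$ and $\kappa_2$ in place of $\frac L2\|e\|_1^2$ and $\kappa$, where $L_2=2L$. Then (7) and $\|\cdot\|_1\le\sqrt n\|\cdot\|_2$ give $q_t\le2n\kappa_2$. The group led by $t$ therefore contributes at most $\min\{1+n+8n\kappa_2,\ 4\Delta_0/\pi_t\}$ to $T+C_T$, and $\pi_t>\varepsilon\Delta_0/(2n\kappa_2)$. Summing over scales gives $O(n\kappa_2\log(1/\varepsilon))$ updates.

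### 3.2. Lower Bounds

Theorem 6(a) gives $O(\kappa\log(1/\varepsilon)+n_0+R_0/w_{\min})$ updates. Each of the three terms is necessary, even for a method that knows $f$ in advance.

**Proposition 7** *Let $\kappa\ge4$, $0<\varepsilon\le10^{-6}$, and let $N$ be a positive integer. There are convex instances with condition number at most $\kappa$ on which every feasible sequence of 2-coordinate updates needs, for accuracy $\varepsilon$,*

1. *$\Omega(\kappa\log(1/\varepsilon))$ updates, with no bounds and $n$ sufficiently large;*
2. *at least $N/4$ updates, with $n=2N$, $n_0=N$ and $w_{\min}=\infty$;*
3. *at least $N/4$ updates, with $n=2N$, $n_0=0$ and $R_0/w_{\min}=4N$.*

**Proof** In each instance, every accurate point differs from $x^0$ in many coordinates. See Appendix A.6. ■

In particular, the additive term in Theorem 6(b) is within a factor $\log n$ of the best possible. The next result shows that no sharper analysis of GS-1 could give Theorem 6(b).

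**Proposition 8** *Let $n\ge37$, $\kappa\ge72$ and $0<\varepsilon\le10^{-6}$. There is a convex quadratic instance satisfying (2) and (3) on which GS-1 makes $\Omega(n\kappa\log(1/\varepsilon))$ coordinate changes before reaching accuracy $\varepsilon$.*

**Proof** A slow zigzag in 36 coordinates drives all the others back and forth between their bounds. See Appendix A.7. ■

## 4. Conclusion

We showed that the fast rate of greedy 2-coordinate descent survives arbitrary bounds when the selection rule accounts for the width of each interval. The dimension-free guarantee is optimal up to a constant, and for convex problems the additive cost of the bounds is $O(n\log n)$ updates. We do not know whether the factor $\log n$ in Theorem 6(b), or the factor $\kappa$ in the additive term of Theorem 6(c), is necessary. Our guarantees concern the new rule and do not apply to the rule implemented in LIBSVM.

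## References

[1] Anonymous. Fast convergence of greedy 2-coordinate updates for optimizing with an equality constraint. Submission to OPT 2022.

[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

[3] A. Beck. The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. *Journal of Optimization Theory and Applications*, 162:892–919, 2014.

[4] C.-C. Chang and C.-J. Lin. LIBSVM: A library for support vector machines. *ACM Transactions on Intelligent Systems and Technology*, 2(3), 2011.

[5] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*, 2016.

[6] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. In *AISTATS*, 2019.

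[7] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *NeurIPS*, 2015.

[8] J. Lee and S. Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460.

[9] N. List and H. U. Simon. SVM-optimization and steepest-descent line search. In *COLT*, 2009.

[10] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30(4):852–865, 1983.

[11] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015.

[12] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2):338–350, 1993.

[13] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

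[14] F. Rinaldi and D. Zeffiro. Avoiding bad steps in Frank-Wolfe variants. arXiv:2012.12737, 2020.

[15] C. Song, S. Cui, Y. Jiang, and S.-T. Xia. Accelerated stochastic greedy coordinate descent by soft thresholding projection onto simplex. In *NeurIPS*, 2017.

[16] P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, 140:513–535, 2009.

[17] K. Tsuji, K. Tanaka, and S. Pokutta. Sparser kernel herding with pairwise conditional gradients without swap steps. arXiv:2110.12650, 2021.

## Appendix A. Additional proofs

### A.1. Proof of Proposition 1

Write $x=x^t$. We call $x_i-l_i$ the *mass* of coordinate $i$ and $u_i-x_i$ its *room*.

**Existence.** A length $\rho$ is admissible exactly when there are sets $I$ and $J$ such that $I$ has mass at least $\rho/2$, $J$ has room at least $\rho/2$, and

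$$g_i-g_j\ge\theta_i(\rho)+\theta_j(\rho)\qquad(i\in I,\ j\in J).$$

For each of the finitely many pairs $(I,J)$, these lengths form either the empty set or a bounded interval $(0,\bar\rho]$. Since $x$ is not optimal, (3) gives $P(x)>0$. So some $i$ with positive mass and some $j$ with positive room have $g_i>g_j$, and small lengths are admissible. Hence the admissible set is an interval $(0,\rho_t]$.

**Structure of a round.** Put $a_i=g_i-\theta_i$ and $b_i=g_i+\theta_i$, and let $\lambda_0$ witness the admissibility of $\rho_t$. The sets $I=\{i:a_i\ge\lambda_0\}$ and $J=\{j:b_j\le\lambda_0\}$ are disjoint because $a_i<b_i$. While $s>0$, the set $I$ has mass left and $J$ has room left. So all donors lie in $I$, all receivers lie in $J$, and $\|d\|_1=\rho_t$.

A donor or receiver is kept until it reaches its bound, and is not used again in the round. Thus only the last donor and the last receiver can end away from a bound. Every update before the last retires a coordinate, and the last uses two unretired coordinates. So there are at most $|\operatorname{supp}d|-1$ updates.

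**The multiplier.** Let $\underline a$ be the value $a_i$ of the last donor and $\bar b$ the value $b_j$ of the last receiver. All donors have $a_i\ge\underline a$, and all receivers have $b_j\le\bar b$. Define

$$a'=\max\{a_i:x_i^{t+1}>l_i\},\qquad b'=\min\{b_j:x^{t+1}_j<u_j\}.$$

The greedy order gives $a'\le\underline a$ and $\bar b\le b'$, and we have $\bar b\le\lambda_0\le\underline a$.

Suppose that $a'>\lambda_1>b'$ for some $\lambda_1$. The set $\{i:a_i>\lambda_1\}$ contains every donor, no receiver, and a coordinate with mass left at the end of the round. So its mass at $x$ exceeds $\rho_t/2$. Likewise, the room of $\{j:b_j<\lambda_1\}$ exceeds $\rho_t/2$. All these inequalities are strict, so a slightly larger length is admissible, a contradiction.

Thus $a'\le b'$. The number $\lambda=\max\{a',\bar b\}$ is at most $\min\{\underline a,b'\}$, which gives (4) and (5).

**Computation.** To test a given $\rho$, sort the $a_i$ downward and the $b_j$ upward. Then compare the two entries at which the cumulative mass and the cumulative room reach $\rho/2$. This decides whether $\rho\le\rho_t$ in $O(n\log n)$ time.

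We now use parametric search [10]. A comparison within either list is the sign of an affine function of $\rho^2$, so it switches at most once. Run a sorting network of depth $O(\log^2n)$ for $\rho$ just above $\rho_t$. Each layer is resolved by a binary search over its switching points, which takes $O(\log n)$ tests. A further $O(\log n)$ tests locate $\rho_t/2$ among the cumulative masses and rooms.

This yields an interval $[\rho',\rho'')$ containing $\rho_t$. In its interior, admissibility either always fails or reads $g_i-g_j\ge\theta_i(\rho)+\theta_j(\rho)$ for one known pair $(i,j)$. So $\rho_t$ is the larger of $\rho'$ and the positive root of this quadratic, if there is one. The total cost is $O(n\log^4n)$ arithmetic operations, comparisons and square roots.

### A.2. Proof of Proposition 2

Every point $y$ on the path of round $t$ is within distance $\rho_t$ of $x^t$. By (2) and (4), a donor $i$ and a receiver $j$ satisfy

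$$\nabla_if(y)-\nabla_jf(y)\ge g_i-g_j-2L\rho_t\ge0.$$

So no update increases $f$.

Since $d$ sums to zero, (4) gives $-\langle g,d\rangle\ge\sum_i\theta_i|d_i|=\pi_t(1+\|d\|_w)$. Smoothness gives $D_t\ge-\langle g,d\rangle-\pi_t/2$, and (6) follows.

For $y\in X$, (5) gives

$$(g_i-\lambda)(x^{t+1}_i-y_i)\le\theta_i|x_i^{t+1}-y_i|, \tag{13}$$

and (2) gives

$$\langle\nabla f(x^{t+1}),x^{t+1}-y\rangle\le L\rho_t\|x^{t+1}-y\|_1+\sum_i(g_i-\lambda)(x_i^{t+1}-y_i). \tag{14}$$

Together with $\|x^{t+1}-y\|_w\le n$, these prove (7).

By Proposition 1, the number of updates in a round is at most one plus the number of changed coordinates that end at a bound. Each such coordinate either crosses or starts the round away from its bounds. In the second case, either it is one of the $n_0$ initial coordinates and has not moved before, or its previous change left it away from its bounds. Each round leaves at most two changed coordinates in that state. So the second case occurs at most $n_0+2(T-1)$ times in the first $T$ rounds, and the total is at most $T+n_0+2(T-1)+C_T$.

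### A.3. Proof of Lemma 3

Let $e$ be a GS-1 step at a point $x$ with gap $\Delta>0$, and let $P=P(x)$. Shortening $e$ cannot improve it, so $-\langle\nabla f(x),e\rangle\ge L\|e\|_1^2$ and $P\ge\frac L2\|e\|_1^2$. Combining this with $LP\ge\mu\Delta$ gives

$$\|e\|_1\le P\sqrt{2/(\mu\Delta)}. \tag{15}$$

We will also use the inequality

$$(\Delta-\Delta')/\sqrt\Delta\le2(\sqrt\Delta-\sqrt{\Delta'})\qquad(0\le\Delta'\le\Delta). \tag{16}$$

**Part (i).** A GS-1 step decreases $f$ by at least $P\ge\Delta/\kappa$. So repeated GS-1 steps from $x$ drive the gap to zero. By (15) and (16), their total length is at most $\sqrt{8\Delta/\mu}$. Their limit is the required minimizer.

**Part (ii).** By (4) and (5), each $d_i$ minimizes $(g_i-\lambda)v+\theta_i|v|$ over $l_i\le x^t_i+v\le u_i$. Comparing with a GS-1 step $e$ at $x^t$ and summing over $i$, we get

$$\langle g,d\rangle+\pi_t\le\langle g,e\rangle+L\rho_t\|e\|_1+\pi_t\|e\|_w\le-P+\tfrac12\pi_t+\pi_t\|e\|_w .$$

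Let $\beta_t=\sqrt{2/(\mu\Delta_t)}/w_{\min}$. By (15), $\|e\|_w\le\beta_tP$. Smoothness then gives

$$D_t\ge P\,(1-\pi_t\beta_t). \tag{17}$$

If $w_{\min}=\infty$, this gives $D_t\ge\Delta_t/\kappa$. In general, (17), (3) and (6) give

$$1\le\kappa D_t/\Delta_t+2\beta_tD_t .$$

We have $D_t/\Delta_t\le\ln(\Delta_t/\Delta_{t+1})$, and (16) gives $\sum_t\beta_tD_t\le2R_0/w_{\min}$. Summing over $t<T$ proves the bound on $T$.

For the crossings, it suffices to show that $\|d\|_w\le2\beta_tD_t$. If $\pi_t\beta_t\ge1/2$, then (6) gives $\|d\|_w\le D_t/\pi_t\le2\beta_tD_t$. Otherwise, (17) gives $D_t\ge\Delta_t/(2\kappa)$. Multiplying by $D_t\ge L\rho_t^2/2$ yields $\rho_t\le2D_t/\sqrt{\mu\Delta_t}$, and so $\|d\|_w\le\rho_t/w_{\min}\le2\beta_tD_t$.

### A.4. Proof of Lemma 4

**Finite length.** This step adapts the standard argument of [2]. By (7),

$$P(x^{t+1})\le\max_{v\ge0}\big(2L\rho_tv-\tfrac L2v^2\big)+n\pi_t=(n+2)\pi_t,$$

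so $\Delta_{t+1}\le2n\kappa\pi_t$. Let $S_t=\sum_{s\ge t}\rho_s^2$. By (6),

$$S_t\le\rho_t^2+2\Delta_{t+1}/L\le5n\kappa\rho_t^2.$$

Whenever $\rho_s>0$, this and (16) give

$$\rho_s=\frac{S_s-S_{s+1}}{\rho_s}\le2\sqrt{5n\kappa}\,\big(\sqrt{S_s}-\sqrt{S_{s+1}}\big).$$

Summing over $s\ge t$ gives $H_t\le2\sqrt{5n\kappa S_t}\le\Gamma\rho_t$. Hence $x^t$ converges to some $x^*\in X$, with $\|x^t-x^*\|_1\le H_t$. Since $\pi_t\to0$, we have $\Delta_t\to0$, so $x^*$ is a minimizer. Its optimality conditions are

$$x_i^*>l_i\Rightarrow r_i\le0,\qquad x_i^*<u_i\Rightarrow r_i\ge0 .$$

**The first inequality in (8).** Suppose that $\rho_t>\|x^t-x^*\|_1$. The receivers gain $\rho_t/2$ in total, which exceeds $\sum_j(x^*_j-x_j^t)_+$. So some receiver $j$ ends above $x_j^*$, and $r_j\ge0$. Likewise, some donor $i$ has $r_i\le0$. Then (4) and (2) give

$$2L\rho_t\le g_i-g_j\le r_i-r_j+2L\|x^t-x^*\|_1<2L\rho_t,$$

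a contradiction.

**The multiplier.** Put $\xi_i=g_i-\lambda-r_i$. By (2), $\operatorname{osc}(\xi)\le2LH_t$. Since $\Delta_{t+1}>0$, (8) gives $\|x^{t+1}-x^*\|_1\ge H_{t+1}/\Gamma>0$. The vector $x^*-x^{t+1}$ sums to zero, so some $j$ has

$$w_j\ge x_j^*-x_j^{t+1}\ge H_{t+1}/(2n\Gamma).$$

For this $j$, we have $r_j\le0$, and (5) gives $g_j-\lambda\ge-\theta_j$. Thus $\xi_j\ge-\theta_j$, and for every $i$,

$$\xi_i\ge-\theta_j-2LH_t\ge-3LH_t-2n\Gamma\pi_t/H_{t+1}.$$

A coordinate that lies above its limit gives the symmetric upper bound. Finally, $LH_tH_{t+1}\le LH_t^2\le\Gamma^2\pi_t$ and $2n\le\Gamma$, which proves (9).

### A.5. Proof of Lemma 5

A wide coordinate cannot cross, because $|d_i|\le\rho_t<w_i$. For a narrow coordinate, (8) and (9) give

$$w_i<\rho_t/2,\qquad |(g_i-\lambda)w_i-r_iw_i|\le\pi_t/n. \tag{18}$$

If a narrow coordinate increases, then (4) gives $(g_i-\lambda)w_i\le-\pi_t$, so $r_i<0$. Similarly, it can decrease only if $r_i>0$. Since $H$ is nonincreasing, the rounds in which $i$ is narrow form an initial segment of the run. During that segment, $i$ moves in only one direction, so it crosses at most once.

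Now fix $y\in X$. We bound the terms $(g_i-\lambda)(x_i^{t+1}-y_i)$ of (14) in four cases.

- If $i$ is wide, then $\theta_i\le2L\rho_t$. By (13), the term is at most $2L\rho_t|x_i^{t+1}-y_i|$.
- If $i$ is critical, (13) bounds the term by $L\rho_t|x_i^{t+1}-y_i|+\pi_t$.
- If $i$ is narrow and $|r_i|w_i<\pi_t/n$, then (18) bounds the term by $2\pi_t/n$.
- If $i$ is narrow and $|r_i|w_i>2\pi_t$, then (18) gives $|g_i-\lambda|w_i>\frac32\pi_t>\theta_iw_i$. By (5), $x_i^{t+1}$ is at the bound that makes the term nonpositive.

Adding these bounds in (14), we obtain

$$\langle\nabla f(x^{t+1}),x^{t+1}-y\rangle\le3L\rho_t\|x^{t+1}-y\|_1+(N_t+2)\pi_t. \tag{19}$$

In general, (19) gives $P(x^{t+1})\le(N_t+\frac{13}2)\pi_t$. Then (3) proves (10) with $\chi=\kappa$.

If $f$ is convex, let $y$ be the minimizer that Lemma 3(i) provides for $x^{t+1}$. The left side of (19) is then at least $\Delta_{t+1}$, so

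$$\Delta_{t+1}\le\sqrt{72\kappa\pi_t\Delta_{t+1}}+(N_t+2)\pi_t\le\tfrac12\Delta_{t+1}+(36\kappa+N_t+2)\pi_t .$$

This proves (10) with $\chi=2$.

### A.6. Proof of Proposition 7

**Part 1.** We use a standard volume argument. Let $m=\lfloor\kappa/4\rfloor$. Let $p\ge1$ be the largest integer for which $\delta=25^{-p-1}$ satisfies $\delta^2/2\ge\varepsilon$. Let the columns of $A_1$ be unit vectors forming a $\frac12$-net of the unit sphere in $\mathbb R^{2p}$, with at most $5^{2p}$ columns.

Consider the span of at most $p$ columns. The points of the unit ball within distance $\delta$ of this span are covered by $(3/\delta)^p$ balls of radius $2\delta$. Taken over all such spans, these points occupy a fraction of the unit ball that is at most

$$5^{2p^2}(3/\delta)^p(2\delta)^{2p}=(12/25)^p<1.$$

So some $b_1$ in the unit ball is at distance more than $\delta$ from every such span.

Let $A$ be block diagonal with $m$ copies of $A_1$, and let $b$ stack $m$ copies of $b_1$. Take $f(x)=\frac12\|Ax-b\|_2^2$, $c=0$ and $x^0=0$. Condition (2) holds with $L=1$. Applying the net property to the largest block of $Ax-b$, and to its negative, gives $\operatorname{osc}(\nabla f(x))\ge\|Ax-b\|_2/\sqrt m$. Therefore

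$$P(x)=\operatorname{osc}(\nabla f(x))^2/8\ge f(x)/(4m).$$

Hence $f^*=0$, and (3) holds with condition number $4m\le\kappa$.

After at most $mp/4$ updates, at least $m/2$ blocks of $x$ have at most $p$ nonzero entries. So $f(x)>m\delta^2/4\ge\varepsilon f(0)$. Finally, $mp=\Omega(\kappa\log(1/\varepsilon))$.

**Parts 2 and 3.** Let $f(x)=\sum_{i\le N}x_i$ and $c=N$, and let $x^0$ consist of $N$ ones followed by $N$ zeros. Use the bounds $[0,\infty)$ for part 2 and $[0,1]$ for part 3. In both cases $f^*=0$.

Take $L=1/(4N)$. At any feasible $x$, all the mass of the first $N$ coordinates can be moved to the others. This gives $P(x)\ge f(x)-2Lf(x)^2\ge f(x)/2$. So the condition number is 2, with $\mu=1/(8N)$ and $R_0=4N$. Halving $f$ requires changing at least $N/2$ coordinates, which takes at least $N/4$ updates.

### A.7. Proof of Proposition 8

**The instance.** Let $\alpha=1-18/\kappa\ge3/4$. Split $\mathbb R^{18}$ into nine orthogonal planes. In plane $p$, choose unit vectors $a_p,a_p'$ with $\langle a_p,a'_p\rangle=-\alpha$. The vector $a_0=\frac16\sum_{p=1}^9(a_p-a_p')$ has norm at most 1.

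The matrix $A$ has the 36 columns $\pm a_p,\pm a_p'$, whose variables are unbounded, and $n-36$ copies of $a_0$, whose variables lie in $[0,\eta]$. Take $f(x)=\frac12\|Ax-b\|_2^2$, $c=0$ and $x^0=0$. Condition (2) holds with $L=1$.

Let $v=Ax-b$, and let $G$ be the largest inner product of $v$ with one of the first 36 columns, attained at the column $a$. Then $18G^2\ge(1-\alpha)\|v\|_2^2$. Moving mass $G/2$ from the variable of $a$ to the variable of $-a$ shows that $P(x)\ge G^2/2\ge f(x)/\kappa$. Thus $f^*=0$ and (3) holds for every $\eta$.

**The limiting trajectory.** Fix $1=G_1>\dots>G_9>\alpha$. Choose $b$ so that initially

$$(\langle a_p,v\rangle,\langle a'_p,v\rangle)=(G_p,0)\qquad(p=1,\dots,9).$$

For $\eta=0$, a GS-1 step replaces $v$ by $v-Ga$. In the selected plane, it maps $(G,0)$ to $(0,\alpha G)$ and $(0,G)$ to $(\alpha G,0)$. So the planes are visited cyclically, and the maximizing column is always unique. After $9s$ steps, $f=\alpha^{2s}f(0)$, $G=\alpha^s$, and

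$$(-1)^s\langle a_0,v\rangle=\frac{\alpha^s}{6}\sum_pG_p>\frac98\,G. \tag{20}$$

**Small positive $\eta$.** The optimality conditions of a GS-1 step $d$ are (4) and (5), with every $\theta_i$ replaced by $\|d\|_1$. Applied to the unbounded variables, (5) gives $\|d\|_1\ge G+|\lambda|$. If $n\eta<G/2$, then some unbounded variable decreases and another increases, so (4) gives $\|d\|_1\le G-|\lambda|$. Hence $\lambda=0$ and $\|d\|_1=G$.

Among the unbounded variables, only those of $a$ and $-a$ can then move. So the step replaces $v$ by $v-Ga+O(n\eta)$. By induction, over any fixed number of steps, the trajectory converges to the limiting one as $\eta\to0$.

Let $J$ be the largest integer with $\alpha^{2(J+1)}>\varepsilon$. Since $\ln(1/\alpha)\le24/\kappa$, we have $J=\Omega(\kappa\log(1/\varepsilon))$. For small enough $\eta$, accuracy $\varepsilon$ is not reached in the first $9(J+1)$ steps. By (20), we also have $(-1)^s\langle a_0,v\rangle>G$ after $9s$ steps, for every $s\le J$.

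By (5), step $9s+1$ therefore leaves all bounded variables at $0$ when $s$ is even, and at $\eta$ when $s$ is odd. This forces at least $(n-36)J=\Omega(n\kappa\log(1/\varepsilon))$ coordinate changes.
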